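# Inactive Constraints and the Limits of Asymptotic KKT Regularity in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Classical constraint qualifications ignore constraints which hold strictly at the reference point. We show that the asymptotic KKT (AKKT) regularity conditions of Börgens, Kanzow, Mehlitz, and Wachsmuth do not, and we characterize the points $\bar x$ at which they survive the addition of an arbitrary inactive affine inequality. Unless every objective admits multipliers at such a point, the equality constraint map $h$ must locally take values in the closure of the range of $h'(\bar x)$. We prove this for analytic $h$ with $C^2$ remaining constraints, for finite-dimensional problems with Lipschitz derivatives, and under a condition of constant rank type. For pure equality systems, the conclusion is Robinson's condition in a subspace. We also answer a question of these authors: in nonlinear programming, neither AKKT regularity nor the cone continuity property implies the other. Finally, we consider constraint maps with completely continuous derivative which satisfy Robinson's condition. We characterize their weak AKKT regularity in reflexive or separable spaces when there are no abstract constraints. With arbitrary abstract constraints, weak AKKT regularity is automatic for such maps exactly in the spaces with the DP\* property.

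## 1. Introduction

This paper deals with the constraints of the problem
$$
\operatorname*{minimize}_{x\in X}\ f(x)\quad\text{subject to}\quad G(x)\in K. \tag{$P$}
$$
Here, $X$ and $Y$ are real Banach spaces, $f\colon X\to\mathbb R$ and $G\colon X\to Y$ are of class $C^1$, and $K\subset Y$ is nonempty, closed, and convex. An abstract constraint $x\in C$ is allowed only in Section 6.2. Where equations have to be singled out, we write the constraints as
$$
h(x)=0,\qquad g(x)\in D, \tag{1.1}
$$
so that $G=(h,g)$, $Y=Z\times W$, and $K=\{0\}\times D$. Either part may be absent.

The standard constraint qualification for $(P)$ is Robinson's condition (RCQ), see [15, 17]. In search of weaker ones, Börgens, Kanzow, Mehlitz, and Wachsmuth [6] introduced *strong*, *strong-weak*, and *weak AKKT regularity*. Their model was the cone continuity property (CCP) of nonlinear programming [4], which is built on the asymptotic KKT conditions of [2]. They verified versions of AKKT regularity for three classes which may violate RCQ: affine equations with closed range, nonlinear equations of constant rank type, and box constraints in $L^2$. The weak version is the hypothesis of their convergence result for augmented Lagrangian methods. It follows from RCQ if $G$ and $G'$ are completely continuous and there is no abstract constraint. After [6, Thm. 4.6], they ask whether AKKT regularity coincides with CCP for nonlinear programs.

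Our aim is to determine how far these results can be extended. We append one affine inequality which is inactive at the reference point, and we call the point *stably* AKKT regular if regularity survives every such extension. RCQ, CCP, and the conditions of Abadie and Guignard are unaffected by this operation. AKKT regularity, however, measures complementarity by a single number. This number can be negative at infeasible points, and it can then offset a multiplier on an inactive constraint.

We show that this effect is the only obstruction to stability and that it is hard to avoid. Leave aside the points where every objective admits multipliers. Then a system of equations which is analytic, finite dimensional, or of constant rank type is stably strongly AKKT regular *if and only if* it locally maps into a closed subspace in which it satisfies RCQ. Under RCQ and complete continuity of $G'$, weak regularity in reflexive or separable spaces occurs in exactly two situations, which generalize the two found in [6]. It fails already for a semilinear elliptic equation with one inactive integral constraint. The question on CCP has a negative answer in both directions.

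Cancellation in an aggregated complementarity term is known from conic programming, where it separates the trace-AKKT condition of [3] from the AKKT condition, see [1]. That observation concerns optimality conditions, whereas we study the resulting constraint qualifications. A regularity condition related to that of [6] appears in [16]. Other notions of asymptotic stationarity use normals at nearby points [12, 13] or treat complementarity constraint by constraint [14]. The regularity condition of [13] does reduce to CCP, see also [10], but it differs from that of [6]. We are not aware of an earlier answer to the question in [6] or of an earlier version of the rigidity results below.

Section 2 fixes the notation, and Section 3 characterizes stable AKKT regularity. Section 4 contains the main rigidity theorem and examples showing its limits. We compare AKKT regularity with CCP in Section 5 and treat weak regularity in Section 6. Section 7 contains concluding comments.

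## 2. Preliminaries

We write $B_r(x)$ for closed balls, and $d_S$, $\sigma_S$, and $\mathcal N_S$ for the distance function, the support function, and the normal cone of a convex set $S$. A map is *completely continuous* if it sends weakly convergent sequences to norm convergent ones. If $X$ is reflexive or separable, every bounded sequence in $X^*$ has a weak\* convergent subsequence.

The *reduced minimum modulus* of a bounded linear operator $T$ is
$$
\gamma(T):=\inf\{\|Tx\|\mid d_{\ker T}(x)=1\}.
$$
If $\gamma(T)\ge\beta>0$, then $\operatorname{ran}T$ is closed and each $y\in\operatorname{ran}T$ has a preimage of norm at most $2\|y\|/\beta$, see [11, Sec. IV.5].

For $x\in X$ and $\lambda\in Y^*$, define the *complementarity gap*
$$
c(x,\lambda):=\sigma_K(\lambda)-\langle\lambda,G(x)\rangle\in(-\infty,+\infty].
$$
The sets used in [6] are $\mathcal M(x,r)=\{G'(x)^*\lambda\mid c(x,\lambda)\le r\}$ for $r\ge0$. Throughout, $\bar x$ is a feasible point, and
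$$
A:=G'(\bar x),\qquad M:=\mathcal M(\bar x,0)=A^*\mathcal N_K(G(\bar x)).
$$
Thus, $\bar x$ is a KKT point if and only if $-f'(\bar x)\in M$.

For $\tau\in\{\mathrm s,\mathrm{sw},\mathrm w\}$, we define $(x^k,v^k)\to_\tau(\bar x,v)$ in $X\times X^*$ as follows:

- for $\tau=\mathrm s$, both components converge in norm;
- for $\tau=\mathrm{sw}$, we have $x^k\to\bar x$ and $v^k\rightharpoonup^*v$;
- for $\tau=\mathrm w$, we have $x^k\rightharpoonup\bar x$ and $v^k\rightharpoonup^*v$.

Let $\Gamma_\tau$ be the cone of all $(v,t)\in X^*\times\mathbb R$ for which there is a sequence $\{(x^k,\lambda^k)\}$ with
$$
(x^k,G'(x^k)^*\lambda^k)\to_\tau(\bar x,v),\qquad \limsup_{k\to\infty}c(x^k,\lambda^k)\le t .
$$
The sets $\{v\mid(v,0)\in\Gamma_\tau\}$ are the three outer limits of $\mathcal M$ considered in [6]. Hence, [6, Def. 4.4] takes the following form.

**Definition 2.1.** The point $\bar x$ is *$\tau$-AKKT regular* if $(v,0)\in\Gamma_\tau$ implies $v\in M$.

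We have $\Gamma_{\mathrm s}\subset\Gamma_{\mathrm{sw}}\subset\Gamma_{\mathrm w}$, with equality if $\dim X<\infty$. Each type of regularity forces $M$ to be closed, as the choice $x^k=\bar x$ shows.

By [17, Thm. 2.1], RCQ is equivalent to the existence of $\rho>0$ with
$$
B_\rho(0)\subset G(\bar x)+AB_1(0)-K. \tag{2.1}
$$
It implies sw-AKKT regularity, see [6, Thm. 5.2].

Whenever convenient, we translate the data in proofs so that $\bar x=0$ and $G(\bar x)=0$. Then $c(x,\lambda)=-\langle\lambda,G(x)\rangle$ for all $\lambda\in\mathcal N_K(0)$.

## 3. Stable AKKT Regularity

**Definition 3.1.**

(a) The point $\bar x$ is *stably $\tau$-AKKT regular* if, for every $a\in X^*$, it is $\tau$-AKKT regular for the system
$$
\big(G(x),\langle a,x-\bar x\rangle\big)\in K\times(-\infty,1]. \tag{3.1}
$$

(b) The constraints have a *$\tau$-surplus* at $\bar x$ if $(v,-1)\in\Gamma_\tau$ for some $v\in X^*$.

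Since $\Gamma_\tau$ is a cone, any negative number can replace $-1$ in (b). The two notions are related as follows.

**Theorem 3.2.** *The point $\bar x$ is stably $\tau$-AKKT regular if and only if it is $\tau$-AKKT regular and, in addition, $M=X^*$ or there is no $\tau$-surplus.*

*Proof.* Let $\bar x=0$. The gap of (3.1) at a multiplier $(\lambda,\nu)$ is $+\infty$ for $\nu<0$, and it is
$$
c(x,\lambda)+\nu(1-\langle a,x\rangle)
$$
for $\nu\ge0$. Hence, (3.1) has the same cone $M$ as the original system. This settles the case $M=X^*$, so assume $M\ne X^*$.

Let $\bar x$ be stably regular. Taking $a=0$ shows that it is regular. Suppose that $\{(x^k,\lambda^k)\}$ realizes $(v,-1)\in\Gamma_\tau$. Choose $u\notin M$ and set $a:=u-v$. The gaps of the multipliers $(\lambda^k,1)$ have a nonpositive upper limit, while $G'(x^k)^*\lambda^k+a$ converges to $u$ in the required sense. Thus, (3.1) is not regular, a contradiction.

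Conversely, let $\bar x$ be regular without surplus. Consider sequences with $\nu^k\ge0$, $v^k:=G'(x^k)^*\lambda^k+\nu^ka$, and
$$
(x^k,v^k)\to_\tau(0,v),\qquad \limsup_{k\to\infty}\big[c(x^k,\lambda^k)+\nu^k(1-\langle a,x^k\rangle)\big]\le0 .
$$
If $\nu^k\not\to0$, then $1/\nu^k\to\theta\in[0,\infty)$ along a subsequence. The multipliers $\lambda^k/\nu^k$ then give $(\theta v-a,-1)\in\Gamma_\tau$, which is excluded. Therefore, $\nu^k\to0$. This yields $(v,0)\in\Gamma_\tau$ and, thus, $v\in M$. □

The absence of a surplus has a primal description. With $\inf\varnothing=+\infty$, put
$$
\eta(x):=\inf\big\{\rho\ge0\mid 0\in\operatorname{cl}\big(G(x)+G'(x)B_\rho(0)-K\big)\big\}.
$$
In finite dimensions, this is the length of the shortest step satisfying the constraints linearized at $x$. For $\rho\in[0,\infty)$, the separation theorem gives
$$
\eta(x)\le\rho\quad\Longleftrightarrow\quad c(x,\lambda)\ge-\rho\,\|G'(x)^*\lambda\|\quad\forall\lambda\in Y^*. \tag{3.2}
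$$

**Proposition 3.3.** *If $\eta(x^k)\to0$ whenever $x^k\to\bar x$, there is no sw-surplus. If this holds whenever $x^k\rightharpoonup\bar x$, there is no w-surplus. Both converses hold if $X$ is reflexive or separable.*

*Proof.* Weak\* convergent sequences are bounded, so the first two claims follow from (3.2). Conversely, suppose that $\eta(x^k)>\rho>0$ for all $k$. By (3.2) and scaling, there are $\lambda^k$ with $c(x^k,\lambda^k)=-1$ and $\|G'(x^k)^*\lambda^k\|<1/\rho$. A weak\* convergent subsequence of $\{G'(x^k)^*\lambda^k\}$ yields a surplus. □

**Remark 3.4.** RCQ passes to (3.1), so it implies stable sw-AKKT regularity. Convexity is a second source of stability. If $\langle\lambda,G(\cdot)\rangle$ is convex whenever $\sigma_K(\lambda)<\infty$, then for such $\lambda$,
$$
c(x,\lambda)\ge\langle\lambda,G(\bar x)-G(x)\rangle\ge\langle G'(x)^*\lambda,\bar x-x\rangle .
$$
Hence, $\eta(x)\le\|x-\bar x\|$. In particular, the affine equations and the box constraints of [6, Secs. 6.1 and 6.3] are stably sw-AKKT regular.

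## 4. Rigidity of Nonlinear Constraints

The remaining class in [6] consists of equations $h(x)=0$ for which there is $\beta>0$ with
$$
\gamma(h'(x))\ge\beta\quad\text{for all }x\text{ near }\bar x. \tag{4.1}
$$
These are sw-AKKT regular by [6, Prop. 6.1]. Our main result shows that stability leaves room only for linear dependencies among such equations, even when further constraints are present.

**Theorem 4.1.** *Let $\bar x$ be stably s-AKKT regular for* (1.1)*, and let $M\neq X^*$. Assume one of the following conditions:*

(a) *$h$ is real analytic and $g$ is of class $C^2$;*

(b) *$X$ is finite dimensional and $G'$ is Lipschitz continuous near $\bar x$;*

(c) *$h$ satisfies* (4.1)*.*

*Then*
$$
h(x)\in\operatorname{cl}\operatorname{ran}h'(\bar x)\quad\text{for all }x\text{ near }\bar x. \tag{4.2}
$$

For finitely many equations, (4.2) says that every linear relation among the gradients at $\bar x$ holds identically among the functions near $\bar x$. After deleting equations which are linear combinations of others with constant coefficients, the remaining gradients are linearly independent.

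### 4.1. Analytic Constraints

We call $\lambda\in\mathcal N_K(G(\bar x))$ a *singular multiplier* if $A^*\lambda=0$. Under RCQ, only $\lambda=0$ is singular. Stability imposes a sign condition on singular multipliers.

**Proposition 4.2.** *Let $\bar x$ be stably s-AKKT regular, let $M\ne X^*$, and let $G$ be of class $C^2$. Let $\lambda$ be a singular multiplier and $m\ge2$. Suppose that $\psi:=\langle\lambda,G(\cdot)-G(\bar x)\rangle$ is of class $C^{m+1}$ and that its derivatives of order less than $m$ vanish at $\bar x$. If $m$ is even, or if $-\lambda$ is singular as well, then*
$$
\psi^{(m)}(\bar x)[e,\dots,e]\ge0\quad\forall e\in X.
$$

*Proof.* Put $Q(x):=\psi^{(m)}(0)[x,\dots,x]/m!$ and fix $e\in X$. Euler's identity gives $\langle Q'(e),e\rangle=mQ(e)$. By Taylor's formula, there is $q\in X^*$ such that, as $t\searrow0$,
$$
\psi(te)=t^mQ(e)+o(t^m),\qquad \psi'(te)=t^{m-1}Q'(e)+t^mq+o(t^m).
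$$
Thus, $G'(te)^*(t^{1-m}\lambda)\to Q'(e)$ and $c(te,t^{1-m}\lambda)\to0$. Regularity yields $Q'(e)\in M$. Replacing $e$ by $-e$ if $m$ is even, and $\lambda$ by $-\lambda$ otherwise, we also obtain $-Q'(e)\in M$.

Choose $\mu\in\mathcal N_K(0)$ with $A^*\mu=-Q'(e)$, and set
$$
\lambda_t:=t^{-m}\lambda+t^{-1}\mu\in\mathcal N_K(0).
$$
The terms of order $t^{-1}$ cancel in
$$
G'(te)^*\lambda_t=q+t^{-1}(G'(te)-A)^*\mu+o(1),
$$
and this expression converges in norm because $G$ is of class $C^2$. Moreover,
$$
c(te,\lambda_t)=-t^{-m}\psi(te)-t^{-1}\langle\mu,G(te)\rangle\to-Q(e)+\langle Q'(e),e\rangle=(m-1)Q(e).
$$
Theorem 3.2 excludes a surplus, so $Q(e)\ge0$. □

For $C^3$ data, the case $m=2$ says that the Hessian of $\langle\lambda,G(\cdot)\rangle$ at $\bar x$ is positive semidefinite on all of $X$ for every singular multiplier. Along these multipliers, the convexity used in Remark 3.4 is therefore necessary to second order.

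*Proof of Theorem 4.1 under* (a). Let $\zeta\in Z^*$ annihilate $\operatorname{ran}h'(0)$. Both multipliers $\pm(\zeta,0)$ are singular. If $\psi=\langle\zeta,h(\cdot)\rangle$ had a first nonzero derivative at $0$, its order would be at least two. By Proposition 4.2, the associated homogeneous polynomial would be both nonnegative and nonpositive, which is impossible. Hence, all derivatives of $\psi$ vanish at $0$, and $\psi\equiv0$ by analyticity. The Hahn–Banach theorem gives (4.2). □

### 4.2. Finite-Dimensional Problems

Without analyticity, flat functions have to be excluded as well. The next lemma serves this purpose in both remaining cases.

**Lemma 4.3.** *Let $\varphi$ be a continuous real function on a ball $B_\delta(0)$ of a Banach space, with $\varphi(x)\le b\|x\|^2$ for some $b>0$. Suppose that, for each $x\in B_\delta(0)$ with $\varphi(x)>0$, there is $z$ such that*
$$
\|z\|\le\tfrac14\|x\|,\qquad \varphi(x+t(z-x))=(1-t)\varphi(x)+o(t)\quad\text{as }t\searrow0.
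$$
*Then $\varphi\le0$ on $B_\delta(0)$.*

*Proof.* Define $\Phi(x):=\max(\varphi(x),0)/\|x\|^{3/2}$ for $x\ne0$ and $\Phi(0):=0$. This function is continuous and bounded on $B_\delta(0)$. Suppose that $\Phi(x_0)>0$, and put $\varepsilon:=\Phi(x_0)/(20\delta)$. Ekeland's principle [8] provides $x\in B_\delta(0)$ with
$$
\Phi(x)\ge\Phi(x_0),\qquad \Phi(y)\le\Phi(x)+\varepsilon\|y-x\|\quad\forall y\in B_\delta(0).
$$
Take the associated $z$ and set $x_t:=x+t(z-x)$ for small $t>0$. Then $\|x_t\|\le(1-\frac34t)\|x\|$ and $\|x_t-x\|\le\frac54t\delta$. Consequently,
$$
\Phi(x_t)\ge\Phi(x)\,\frac{1-t+o(t)}{(1-\frac34t)^{3/2}}=\Phi(x)\Big(1+\frac t8\Big)+o(t).
$$
It follows that $\Phi(x)/8\le\frac54\delta\varepsilon=\Phi(x_0)/16$, a contradiction. □

*Proof of Theorem 4.1 under* (b). Identify $X$ and $X^*$ with a Euclidean space. By Theorem 3.2 and Proposition 3.3, $\eta(x)\to0$ as $x\to0$.

Consider the subspace $N:=M\cap(-M)$. Choosing multipliers for the vectors of a basis of $N$ and for their negatives, we find $\kappa>0$ such that every $u\in N$ equals $A^*\mu$ for some $\mu\in\mathcal N_K(0)$ with $\|\mu\|\le\kappa\|u\|$. Let $\ell$ be a Lipschitz constant of $G'$ near $0$, and put $L:=\kappa\ell$.

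Let $\zeta$ annihilate $\operatorname{ran}h'(0)$, and put $\psi:=\langle\zeta,h(\cdot)\rangle$. For $x$ near $0$, write
$$
p:=\psi'(x)=p_0+p_1,\quad p_0\in N,\quad p_1\in N^\perp,\qquad \chi:=\psi(x)-\langle p_0,x\rangle.
$$
Choose $\mu_\pm\in\mathcal N_K(0)$ with $A^*\mu_\pm=\mp p_0$ and $\|\mu_\pm\|\le\kappa\|p\|$, and set $\lambda_\pm:=(\pm\zeta,0)+\mu_\pm$. The estimates $\|G'(x)-A\|\le\ell\|x\|$ and $\|G(x)-Ax\|\le\ell\|x\|^2$ give
$$
\|G'(x)^*\lambda_\pm\mp p_1\|\le L\|x\|\|p\|,\qquad |c(x,\lambda_\pm)\pm\chi|\le L\|x\|^2\|p\|. \tag{4.3}
$$
Applying (3.2) to both multipliers, we obtain
$$
|\chi|\le\eta(x)\big(\|p_1\|+L\|x\|\|p\|\big)+L\|x\|^2\|p\|. \tag{4.4}
$$

We claim that there are $L',\delta>0$, independent of $\zeta$, such that
$$
\|p_1\|\le L'\|x\|\|p\|\quad\forall x\in B_\delta(0). \tag{4.5}
$$
Otherwise, there are $x^k\to0$ and $\zeta^k$ with $\|p_1^k\|>k\|x^k\|\|p^k\|$. Rescale $\zeta^k$ so that $\|p_1^k\|=1$. Then $\|x^k\|\|p^k\|\to0$, and (4.4) yields $\chi^k\to0$. Along a subsequence, $p_1^k$ converges to a unit vector $u\in N^\perp$. By (4.3), both $(u,0)$ and $(-u,0)$ belong to $\Gamma_{\mathrm s}$. Regularity gives $u\in N$, which is impossible. This proves the claim.

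By (4.4) and (4.5), we can decrease $\delta$, independently of $\zeta$, so that on $B_\delta(0)$,
$$
|\psi(x)-\langle p,x\rangle|\le|\chi|+\|p_1\|\|x\|\le(L+L')\big(\eta(x)+\|x\|\big)\|x\|\|p\|\le\tfrac14\|x\|\|p\|.
$$
If $\psi(x)>0$, this forces $p\ne0$. The vector
$$
z:=\frac{\langle p,x\rangle-\psi(x)}{\|p\|^2}\,p
$$
then satisfies $\|z\|\le\frac14\|x\|$ and $\langle p,z-x\rangle=-\psi(x)$. Furthermore, $\psi(x)=\langle\zeta,h(x)-h'(0)x\rangle$ is bounded by a multiple of $\|x\|^2$. Lemma 4.3 gives $\psi\le0$ on $B_\delta(0)$. The same holds for $-\zeta$, and (4.2) follows. □

### 4.3. Equations of Constant Rank Type

The next lemma needs neither higher smoothness nor complemented subspaces.

**Lemma 4.4.** *Suppose that* (4.1) *holds and* (4.2) *fails. Then there are $x^k\to\bar x$ and $\zeta^k\in Z^*$ with*
$$
h'(x^k)^*\zeta^k=0,\qquad\langle\zeta^k,h(x^k)\rangle=1. \tag{4.6}
$$

*Proof.* Assume that no such sequences exist. Since the ranges are closed, the Hahn–Banach theorem gives $h(x)\in\operatorname{ran}h'(x)$ for all $x$ near $0$. Choose $\delta>0$ such that this inclusion and (4.1) hold on $B_\delta(0)$, $h$ is bounded there, and
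$$
\|h'(x)x-h(x)\|\le\tfrac\beta8\|x\|\quad\forall x\in B_\delta(0).
$$
For each such $x$, the equation $h'(x)z=h'(x)x-h(x)$ has a solution with $\|z\|\le\frac14\|x\|$. It satisfies
$$
h(x+t(z-x))=(1-t)h(x)+o(t). \tag{4.7}
$$

Let $\zeta$ annihilate $\operatorname{ran}h'(0)$, let $\theta>0$, and put $\varphi(x):=\langle\zeta,h(x)\rangle-\theta\|h(x)\|$. By (4.7), $\varphi$ has the expansion required in Lemma 4.3. Writing $h(x)=h'(x)d$ with $\|d\|\le2\|h(x)\|/\beta$, we find
$$
\langle\zeta,h(x)\rangle=\langle\zeta,(h'(x)-h'(0))d\rangle\le\tfrac2\beta\|\zeta\|\,\|h'(x)-h'(0)\|\,\|h(x)\|.
$$
Hence, $\varphi\le0$ on some smaller ball around $0$. Being bounded, $\varphi$ satisfies $\varphi(x)\le b\|x\|^2$ on $B_\delta(0)$ for some $b>0$.

Lemma 4.3 now gives $\varphi\le0$ on all of $B_\delta(0)$. Letting $\theta\searrow0$ and using both signs of $\zeta$, we obtain (4.2), a contradiction. □

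*Proof of Theorem 4.1 under* (c). If (4.2) fails, the multipliers $(\zeta^k,0)$ from (4.6) show that $(0,-1)\in\Gamma_{\mathrm s}$. This contradicts Theorem 3.2. □

### 4.4. Consequences and Examples

For equations alone, the necessary condition becomes a characterization.

**Corollary 4.5.** *Consider the system $h(x)=0$. Assume that $h$ is real analytic, or that $X$ and $Z$ are finite dimensional, or that* (4.1) *holds. Then the following are equivalent:*

(a) *$\bar x$ is stably s-AKKT regular;*

(b) *$\bar x$ is stably sw-AKKT regular;*

(c) *$Z_0:=\operatorname{ran}h'(\bar x)$ is closed, and either $h'(\bar x)$ is injective or $h$ maps a neighborhood of $\bar x$ into $Z_0$.*

In the second alternative of (c), $h$ satisfies RCQ as a map into $Z_0$.

*Proof.* Clearly, (b) implies (a). Assume (a). Then $M=\operatorname{ran}A^*$ is closed. By the closed range theorem, $Z_0$ is closed and $M=(\ker A)^\perp$. If $A$ is not injective, then $M\ne X^*$, and (c) follows from Theorem 4.1 once we verify (4.1) in the finite-dimensional case.

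To this end, we show that regularity forces the rank of $h'$ to be constant near $\bar x$. Otherwise, there are $x^k\to\bar x$ with $\operatorname{rank}h'(x^k)>\operatorname{rank}A$, and we find unit vectors $h'(x^k)^*\zeta^k\in M^\perp$. Choose the sign of $\zeta^k$ so that $c(x^k,\zeta^k)\le0$. Any accumulation point of these unit vectors contradicts regularity. Constant rank gives (4.1) by continuity of singular values.

Now assume (c). If $A$ is injective, then $M=X^*$ and (b) holds. In the other case, $h'(x)$ maps into $Z_0$ for $x$ near $\bar x$. The open mapping theorem and the continuity of $h'$ give $\kappa>0$ with
$$
\|\zeta|_{Z_0}\|\le\kappa\|h'(x)^*\zeta\|
$$
for all $\zeta\in Z^*$ and all $x$ near $\bar x$. If $x^k\to\bar x$ and $h'(x^k)^*\zeta^k\rightharpoonup^*v$, the restrictions $\zeta^k|_{Z_0}$ are therefore bounded. Thus, $c(x^k,\zeta^k)\to0$ and $A^*\zeta^k\rightharpoonup^*v$. There is no surplus, and $v\in(\ker A)^\perp=M$. Theorem 3.2 gives (b). □

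Next, we show that the results of [6] on nonlinear equations and on box constraints cannot be combined. No stability assumption is needed here.

**Corollary 4.6.** *Let $X=L^2(\Omega)$ and $u_a,u_b\in X$. Consider* (1.1) *with $g(x)=(u_b-x,x-u_a)$, where $D$ is the nonnegative cone of $L^2(\Omega)^2$. If* (4.1) *holds and* (4.2) *fails, then $(v,0)\in\Gamma_{\mathrm s}$ for every $v\in X^*$. Hence, $\bar x$ is s-AKKT regular only if $M=X^*$.*

*Proof.* Take the sequences from (4.6). The multiplier $(-\max(v,0),\min(v,0))$ for $g$ contributes $v$ to $G'(x^k)^*\lambda^k$. Its contribution to the gap is bounded by some $R>0$. The multiplier $R\zeta^k$ for $h$ contributes the vector $0$ and the gap $-R$. □

The first of the following examples shows that analyticity in Theorem 4.1 (a) cannot be replaced by $C^\infty$ smoothness, and that (b) needs finite dimensions. The second shows that Proposition 4.2 does not extend to odd $m$ for inequalities.

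**Example 4.7.** Let $\xi\in C^\infty(\mathbb R)$ be convex, zero on $(-\infty,0]$, and positive on $(0,\infty)$, with bounded derivatives of all positive orders. On $X=\ell^2$, consider the single equation
$$
h(x):=\sum_{j=1}^\infty2^{-j}\xi(x_j-1/j)=0
$$
at $\bar x=0$. The function $h$ is of class $C^\infty$, its derivative is Lipschitz continuous, and $h'(0)=0$. Thus, $M=\{0\}$.

The $j$-th entry of $h'(x)$ vanishes for $\|x\|\le1/j$. Hence, $(v,t)\in\Gamma_{\mathrm{sw}}$ implies $v=0$. Convexity gives $0\le h(x)\le\|h'(x)\|\|x\|$, so $\eta(x)\le\|x\|$ by (3.2). Therefore, $0$ is stably sw-AKKT regular. However, $h(2e^j/j)>0$ for each unit sequence $e^j$, and (4.2) fails. ◇

**Example 4.8.** Consider $x_1=0$, $x_1^2x_2\le0$, $x_2\le0$ at $0\in\mathbb R^2$. For $\lambda=(\zeta,\mu_1,\mu_2)$ with $\mu_1,\mu_2\ge0$ and $v=G'(x)^*\lambda$, we have
$$
v_2=\mu_1x_1^2+\mu_2\ge0,\qquad c(x,\lambda)=-v_1x_1+(\mu_1x_1^2-\mu_2)x_2.
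$$
Thus, $v\in M=\mathbb R\times[0,\infty)$ and $|c(x,\lambda)|\le\|v\|\|x\|$. The origin is stably AKKT regular, but the singular multiplier $(0,1,0)$ gives the indefinite cubic form $x_1^2x_2$. ◇

## 5. Relation to the Cone Continuity Property

We now consider a standard nonlinear program, that is, (1.1) with $X=\mathbb R^n$, $Z=\mathbb R^p$, and $D=(-\infty,0]^m$. The three types of AKKT regularity coincide, so we omit the prefix. Let $I$ index the inequalities which are active at $\bar x$, and put
$$
\mathcal K(x):=\Big\{h'(x)^*\zeta+\sum_{i\in I}\mu_i\nabla g_i(x)\ \Big|\ \zeta\in\mathbb R^p,\ \mu_i\ge0\Big\}.
$$
Note that $\mathcal K(\bar x)=M$. Following [4], CCP means that $\limsup_{x\to\bar x}\mathcal K(x)\subset\mathcal K(\bar x)$.

**Theorem 5.1.** *For nonlinear programs with $C^1$ data, the following statements hold.*

(a) *If all inequalities are active, CCP implies AKKT regularity. In this case, CCP is equivalent to AKKT regularity of $(\bar x,0)$ for the system extended by a variable $s\in\mathbb R$ and the equations $s=0$, $s+s^2=0$.*

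(b) *If there are no inequalities, CCP and AKKT regularity are both equivalent to $h'$ having constant rank near $\bar x$.*

(c) *Suppose that no inequality is active and $\nabla g_i(\bar x)\notin\operatorname{ran}h'(\bar x)^*$ for some $i$. Then CCP is equivalent to constant rank of $h'$ near $\bar x$, whereas AKKT regularity is equivalent to* (4.2)*.*

(d) *Neither condition implies the other, even for polynomial constraints in $\mathbb R^2$.*

*Proof.* (a) A finite gap forces the inequality multipliers to be nonnegative. Hence, $\mathcal M(x,r)\subset\mathcal K(x)$, which proves the first claim. The cones of the extended system are $\mathcal K(x)\times\mathbb R$, so CCP also implies its regularity.

Conversely, let the extended system be regular. Let $x^k\to\bar x$ and $G'(x^k)^*\lambda^k\to v$, with nonnegative inequality multipliers. At $s^k:=1/k$, assign the multiplier
$$
c(x^k,\lambda^k)\,(s^k)^{-2}\,(1+2s^k,\,-1)
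$$
to the new equations. It contributes the vector $0$ and the gap $-c(x^k,\lambda^k)$. The total gap is zero, so $v\in M$.

(b) Under constant rank, the orthogonal projection onto $\operatorname{ran}h'(x)^*$ depends continuously on $x$, which gives CCP. By (a), CCP implies regularity. Regularity implies constant rank by the proof of Corollary 4.5.

(c) CCP does not involve inactive inequalities, so the first claim follows from (b). If (4.2) holds, delete the equations which are linear combinations of a maximal subfamily with independent gradients at $\bar x$. This does not change $\mathcal M(x,r)$ near $\bar x$. The remaining system satisfies RCQ and is therefore regular.

Conversely, let $\bar x$ be regular. Since $M=\operatorname{ran}h'(\bar x)^*$, it is also regular for the equations alone, and (4.1) follows from (b). Suppose that (4.2) fails, and take the sequences from (4.6). Assign the multiplier $1$ to $g_i$, the multiplier $-g_i(x^k)\zeta^k$ to $h$, and zero to the other constraints. The gap is zero, so $\nabla g_i(\bar x)\in M$, a contradiction.

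(d) This is shown by the next two examples. □

**Example 5.2.** Consider
$$
x_1=0,\qquad x_1+x_1^2=0,\qquad x_2-1\le0
$$
at $\bar x=0$. We have $\mathcal K(x)=\mathbb R\times\{0\}$ for all $x$, so CCP holds. Even Janin's constant rank condition [9] is satisfied. For $t>0$, however, the choice $x=(t,0)$ and $\lambda=\big((1+2t)/t^2,\,-1/t^2,\,1\big)$ gives
$$
G'(x)^*\lambda=(0,1)\notin M,\qquad c(x,\lambda)=0.
$$
Hence, $0$ is not AKKT regular. Since the gap vanishes exactly, a two-sided bound on it would not remove the example. ◇

**Example 5.3.** Consider $x_1=0$ and $x_1^2(1+x_2)\le0$ at $\bar x=0$. Then $M=\mathbb R\times\{0\}$, while $\mathcal K(x)=\mathbb R\times[0,\infty)$ whenever $x_1\ne0$. Thus, CCP fails. For $\lambda=(\zeta,\mu)$ with $\mu\ge0$ and $v=G'(x)^*\lambda$, we have
$$
v_2=\mu x_1^2\ge0,\qquad c(x,\lambda)=-v_1x_1+v_2(1+x_2).
$$
Every $(v,t)\in\Gamma_{\mathrm s}$ therefore satisfies $0\le v_2\le t$. By Theorem 3.2, the origin is even stably AKKT regular. ◇

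## 6. Weak AKKT Regularity

Along weakly convergent sequences, even affine constraints can have a surplus. This limits the passage from RCQ to w-AKKT regularity.

If $G'$ is completely continuous and $x^k\rightharpoonup\bar x$, then
$$
\varepsilon_k:=\|G'(x^k)-A\|+\|G(x^k)-G(\bar x)-A(x^k-\bar x)\|\to0. \tag{6.1}
$$
Indeed, $\bar x+t_k(x^k-\bar x)\rightharpoonup\bar x$ for every choice of $t_k\in[0,1]$. Thus, $G'$ tends to $A$ uniformly on the segments from $\bar x$ to $x^k$, and the mean value inequality applies.

### 6.1. Systems Satisfying Robinson's Condition

Define the linearized feasible set
$$
S:=\{d\in X\mid G(\bar x)+Ad\in K\},
$$
and consider the condition
$$
d^k\rightharpoonup0\quad\Longrightarrow\quad d_S(d^k)\to0. \tag{6.2}
$$

**Theorem 6.1.** *Let $X$ be reflexive or separable, let $G'$ be completely continuous, and let RCQ hold at $\bar x$.*

(a) *If* (6.2) *holds, then $\bar x$ is stably w-AKKT regular.*

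(b) *If* (6.2) *fails, then $\bar x$ is w-AKKT regular if and only if $S$ is a cone, and it is stably w-AKKT regular if and only if $S=\{0\}$.*

*Proof.* Let $\bar x=0$ and $G(0)=0$. From (2.1), we obtain
$$
\rho\|\lambda\|\le\|A^*\lambda\|+\sigma_K(\lambda)\quad\forall\lambda\in Y^*. \tag{6.3}
$$
Clearly, $\sigma_S(A^*\lambda)\le\sigma_K(\lambda)$. Convex duality under RCQ [5, Thm. 2.165] gives
$$
\sigma_S(v)=\min\{\sigma_K(\lambda)\mid A^*\lambda=v\}\quad\text{whenever }\sigma_S(v)<\infty. \tag{6.4}
$$
In particular, $M=\{v\mid\sigma_S(v)\le0\}$ is weak\* closed.

We first show that $(v,t)\in\Gamma_{\mathrm w}$ if and only if there are sequences with
$$
x^k\rightharpoonup0,\qquad v^k\rightharpoonup^*v,\qquad\limsup_{k\to\infty}\big[\sigma_S(v^k)-\langle v^k,x^k\rangle\big]\le t. \tag{6.5}
$$
If $\{(x^k,\lambda^k)\}$ realizes $(v,t)\in\Gamma_{\mathrm w}$, then for large $k$,
$$
\|A^*\lambda^k\|\le O(1)+\varepsilon_k\|\lambda^k\|,\qquad
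\sigma_K(\lambda^k)\le O(1)+\|A^*\lambda^k\|\|x^k\|+\varepsilon_k\|\lambda^k\|.
$$
By (6.1) and (6.3), $\{\lambda^k\}$ is bounded. Hence, $v^k:=A^*\lambda^k$ satisfies (6.5). Conversely, (6.5) implies that $\sigma_S(v^k)$ is bounded for large $k$. Minimizers $\lambda^k$ in (6.4) are then bounded by (6.3), and (6.1) shows that they realize $(v,t)\in\Gamma_{\mathrm w}$.

(a) Take sequences as in (6.5), with $\sigma_S(v^k)\le b$ for large $k$. For every $R>0$, condition (6.2) yields
$$
R\langle v^k,x^k\rangle\le\sigma_S(v^k)+\|v^k\|\,d_S(Rx^k)\le b+o(1).
$$
Thus, $\limsup_k\langle v^k,x^k\rangle\le0$. By weak\* lower semicontinuity, $0\le\sigma_S(v)\le t$. This proves regularity and excludes a surplus, so Theorem 3.2 applies.

(b) Choose $d^k\rightharpoonup0$ with $d_S(d^k)\ge\alpha>0$, and put $b:=\sup_k\|d^k\|$. Separation provides unit vectors $u^k\in X^*$ with $\langle u^k,d^k\rangle-\sigma_S(u^k)\ge\alpha$. Consequently,
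$$
0\le\sigma_S(u^k)\le b,\qquad\langle u^k,d^k\rangle\ge\alpha.
$$
Pass to a subsequence with $u^k\rightharpoonup^*u$. For any $v$ with $\sigma_S(v)<\infty$ and any $\theta,R>0$,
$$
\limsup_{k\to\infty}\big[\sigma_S(v+\theta u^k)-\langle v+\theta u^k,Rd^k\rangle\big]\le\sigma_S(v)+\theta b-R\theta\alpha.
$$
Taking $R$ large, we obtain
$$
(v+\theta u,-1)\in\Gamma_{\mathrm w}. \tag{6.6}
$$

If $\bar x$ is regular, then $v+\theta u\in M$, and letting $\theta\searrow0$ gives $v\in M$. Thus, $\sigma_S$ takes only the values $0$ and $+\infty$, which means that $S$ is a cone. Conversely, if $S$ is a cone, the vectors $v^k$ in (6.5) eventually belong to $M$, and so does their limit.

Finally, (6.6) exhibits a surplus. By Theorem 3.2, stability is equivalent to $M=X^*$, that is, to $S=\{0\}$. □

Condition (6.2) is what remains of the complete continuity of $G$ in [6, Thm. 5.3], while the conic case corresponds to the affine equations in [6, Sec. 6.1]. In a reflexive space, an infinite-dimensional equation leaves only the second possibility.

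**Corollary 6.2.** *Consider* (1.1) *with $X$ reflexive and $\dim Z=\infty$. Let $G'$ be completely continuous, and let RCQ hold at $\bar x$. Then $\bar x$ is w-AKKT regular if and only if $S$ is a cone.*

*Proof.* By RCQ, $h'(\bar x)$ is surjective, so $X_0:=\ker h'(\bar x)$ has infinite codimension. Riesz's lemma in $X/X_0$ gives a bounded sequence $\{e^k\}\subset X$ with $d_{X_0}(e^j-e^k)\ge1$ for $j\ne k$. We may assume that it converges weakly. Since $S\subset X_0$, the differences $e^{k+1}-e^k$ violate (6.2). □

**Example 6.3.** Let $\Omega\subset\mathbb R^n$, $n\le3$, be a bounded domain. On $X=H_0^1(\Omega)\times L^2(\Omega)$, consider
$$
-\Delta y+y^3-u=0\ \text{ in }H^{-1}(\Omega),\qquad\int_\Omega u\le1.
$$
The derivative of the constraint map is completely continuous because $H_0^1(\Omega)$ embeds compactly into $L^4(\Omega)$. Let $(\bar y,\bar u)$ be any feasible point with $\int_\Omega\bar u<1$. The Lax–Milgram lemma gives RCQ, and
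$$
S=\Big\{(z,w)\ \Big|\ -\Delta z+3\bar y^2z=w,\ \int_\Omega w\le1-\int_\Omega\bar u\Big\}
$$
is not a cone. By Corollary 6.2, $(\bar y,\bar u)$ is not w-AKKT regular. It becomes w-AKKT regular once the inactive inequality is removed. ◇

### 6.2. Abstract Constraints

We now allow an additional constraint $x\in C$, where $C\subset X$ is closed and convex. As in [6], $\mathcal N_C(x)$ is added to $\mathcal M(x,r)$, and regularity again means that the respective outer limit lies in $\mathcal M(\bar x,0)$. In (2.1), $B_1(0)$ is replaced by $(C-\bar x)\cap B_1(0)$.

If $\bar x\in\operatorname{int}C$, the strong and strong-weak conditions do not depend on $C$. The weak one can, as [6, Ex. 5.4] shows in $\ell^2$. It is remarked after [6, Lem. 4.9] that the assumption $C=X$ is indispensable in infinite dimensions. The exact dividing line is the following property from [7].

A Banach space has the *DP\* property* if $\langle v^k,x^k\rangle\to0$ whenever $x^k\rightharpoonup0$ and $v^k\rightharpoonup^*0$. The spaces $\ell^1$ and $L^\infty(\Omega)$ have this property, but no infinite-dimensional reflexive space does.

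**Theorem 6.4.** *For a Banach space $X$, the following are equivalent:*

(a) *$X$ has the DP\* property;*

(b) *for all data $(C,G,K)$ with completely continuous $G'$, every feasible point satisfying RCQ is w-AKKT regular;*

(c) *every interior point of every closed convex set $C\subset X$ is w-AKKT regular for the sole constraint $x\in C$.*

*Proof.* Assume (a), and let $\bar x=0$ and $G(0)=0$. Take $x^k\rightharpoonup0$, $\mu^k\in\mathcal N_C(x^k)$, and $\lambda^k$ with $c(x^k,\lambda^k)\le r^k\to0$, such that
$$
v^k:=G'(x^k)^*\lambda^k+\mu^k\rightharpoonup^*v.
$$
For all $z\in C$ and $y\in K$, we have
$$
\begin{aligned}
\langle v^k,z-x^k\rangle
&\le\langle\lambda^k,G(x^k)+G'(x^k)(z-x^k)-y\rangle+r^k\\
&\le\langle\lambda^k,Az-y\rangle+r^k+\varepsilon_k\big(1+\|z-x^k\|\big)\|\lambda^k\|.
\end{aligned}
$$
By RCQ, the vectors $Az-y$ with $\|z\|\le1$ cover $B_\rho(0)$. Hence, $\rho\|\lambda^k\|\le O(1)+o(1)\|\lambda^k\|$, and $\{\lambda^k\}$ is bounded. Let $\lambda$ be a weak\* cluster point of this sequence. The DP\* property gives $\langle v^k,x^k\rangle\to0$, so
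$$
\langle v,z\rangle\le\langle\lambda,Az-y\rangle\quad\forall z\in C,\ y\in K.
$$
The choices $z=0$ and $y=0$ yield $\lambda\in\mathcal N_K(0)$ and $v-A^*\lambda\in\mathcal N_C(0)$, respectively. This proves (b). Taking $Y=\{0\}$ shows that (b) implies (c).

Suppose that (a) fails. The following construction is in the spirit of those in [7]. After passing to a subsequence and rescaling, we have $x^k\rightharpoonup0$ and $w^k\rightharpoonup^*0$ with $\langle w^k,x^k\rangle=1$. Fix $v\in X^*\setminus\{0\}$. A further subsequence, chosen inductively, satisfies
$$
|\langle v,x^k\rangle|\le\tfrac14,\qquad|\langle w^j,x^k\rangle|\le\tfrac14\quad(j\ne k).
$$
Put $v^j:=v+w^j$ and
$$
C:=\{x\in X\mid\langle v^j,x\rangle\le\langle v^j,x^j\rangle\ \ \forall j\in\mathbb N\}.
$$
The right-hand sides are at least $\frac34$ and $\{v^j\}$ is bounded, so $0\in\operatorname{int}C$. Since $\langle v^j,x^k\rangle\le\frac12$ for $j\ne k$, we have $x^k\in C$ and $v^k\in\mathcal N_C(x^k)$. However, $v^k\rightharpoonup^*v\notin\mathcal N_C(0)=\{0\}$. Thus, (c) fails. □

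## 7. Final Remarks

The three classes studied in [6, Sec. 6] react differently to an inactive inequality. Box constraints and affine equations with closed range remain sw-AKKT regular. Equations of constant rank type remain so for every added inequality only if their derivative is injective or they satisfy RCQ in a subspace. Weak AKKT regularity can be lost even under RCQ.

These results limit the constraint qualifications and, hence, the scope of the convergence result [6, Cor. 7.6]. They do not show that an augmented Lagrangian method generates the multiplier sequences constructed here. A convergence theory covering Examples 5.2 and 6.3 has to use more information about the iterates than stationarity and the aggregated complementarity gap.

We have not determined whether the Lipschitz assumption in Theorem 4.1 (b) can be dropped when inequalities are present. For finitely many equations alone, Corollary 4.5 shows that it can.
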